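# The Link Density Barrier: Computational-Statistical Tradeoffs for Correlated Matchings, Trees and Other Hidden Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the detection, from $n$ Gaussian samples, of a set of positively correlated variables that forms a combinatorial pattern. The variables are the edges of a complete graph, or of a complete hypergraph of fixed rank, on $s$ vertices, and $\log s\le n\le s^{O(1)}$. All hardness results assume the $k$-part bipartite planted clique conjecture of Brennan and Bresler.

For every class of patterns closed under relabelling the vertices, we determine the smallest correlation detectable in polynomial time, up to a factor $s^{\varepsilon}$. It is $1/(\Lambda^2\sqrt n)$, where $\Lambda$ is an explicit quantity that we call the link density. For perfect matchings, Hamilton cycles and spanning trees, with at least as many samples as variables, the threshold has exact order $1/\sqrt n$, while exhaustive search succeeds at $\sqrt{\log s/(ns)}$. For matchings, this gap was previously supported by lower bounds for statistical query algorithms. We also find the polynomial-time threshold, up to logarithmic factors, for detecting any relabelling-invariant family of graphs in a well-conditioned Gaussian graphical model with equal edge weights, when $n$ exceeds the dimension by a logarithmic factor.

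## 1 Introduction

Attach a standard Gaussian variable to each edge of $K_{s,s}$. Either all the variables are independent, or those on an unknown perfect matching have pairwise correlation $\theta$. Arias-Castro, Bubeck and Lugosi [2, 3] studied this problem and its analogues for other classes, such as spanning trees. For large $n$, scanning all matchings detects $\theta$ of order $\sqrt{\log s/(ns)}$. The scan is a quadratic assignment problem, however, and the simple efficient tests need $\theta\gtrsim1/\sqrt n$.

Lu, Cao et al. [12] asked which combinatorial structures force such a gap in a graphical model. They gave a sufficient condition in terms of edge densities and a vertex cut ratio, and applied it to cliques, nearest neighbor graphs and the perfectly matched block. Their bounds concern algorithms that see the data only through an adversarial statistical query oracle. They do not constrain an algorithm that reads the samples.

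Lower bounds against all efficient algorithms are usually proved by reduction from a planted clique problem. The known reductions for sparse correlations produce a support that is unconstrained, or that consists of separate choices from disjoint groups. A perfect matching must cover every row and every column exactly once, and the reduction has to guarantee this without knowing the matching it plants. We overcome this difficulty for all patterns at once. Under Conjecture 1 below, we make three contributions.

First, for every relabelling-invariant class of positively correlated sets, the polynomial-time threshold is $1/(\Lambda^2\sqrt n)$ up to a factor $s^\varepsilon$ (Theorems 3 and 6). This includes sample sizes far below the number $d$ of variables. Table 1 gives examples.

Second, for perfect matchings, Hamilton cycles and spanning trees with $n\ge d$, efficient detection is possible if $\theta\sqrt n\to\infty$ and impossible if $\theta\sqrt n\to0$ (Corollary A.1). The same holds in the precision matrix model of [12] when $\theta s\le1/2$.

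Third, for any invariant family of graphs and precision matrices $I+\theta A_G$ with $\|\theta A_G\|\le1/2$, the threshold is $1/(\Lambda\sqrt n)$ up to logarithmic factors when $n\gtrsim d\log s$ (Theorems 5 and 6). Here $\Lambda$ is the link density of the graph family.

| Correlated set | Polynomial-time threshold | Exhaustive search succeeds at |
|---|---|---|
| Perfect matching, Hamilton cycle, spanning tree | $1/\sqrt n$ | $1/\sqrt{ns}$ |
| Perfect matching in a hypergraph | $1/\sqrt n$ | $1/\sqrt{ns}$ |
| Copy of a given $\Delta$-regular spanning graph | $1/(\Delta^2\sqrt n)$ | $1/(\Delta\sqrt{ns})$ |
| Edges of a $k$-clique in $K_s$ | $(1\wedge s^2/k^4)/\sqrt n$ | $1/\sqrt{nk^3}$ |

*Table 1. Correlation levels, with logarithmic factors omitted. The middle column assumes Conjecture 1 and is accurate to $s^\varepsilon$. In the last column, $n$ is at least the logarithm of the size of the class.*

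The main idea is easiest to see for matchings with $s=q^2$. Index rows and columns by $\mathbb Z_q^2$. Given any $z\in\mathbb Z_q^q$, match row $(u,\,u'+z_u)$ to column $(u',\,u+z_{u'})$, for all $u,u'$. This is always a perfect matching. If $x_{u,i}=\mathbb 1(z_u=i)$, its permutation matrix has entries
$$v_{(u,i),(u',j)}=x_{u,\,i-u'}\;x_{u',\,j-u}.$$
Thus $v$ is a rearrangement of $x\otimes x$, and $x$ is the indicator of a clique with one vertex in each of $q$ parts. We show that an unbalanced bipartite planted clique instance yields Gaussian observations of all bounded-degree monomials in $x$. We then turn these observations into independent samples. Nonlinear monomials are necessary for this approach (Proposition A.3).

**Related work.** Statistical limits for combinatorial testing were developed in [1, 2, 3, 15]. Reductions for unstructured sparse PCA appear in [4, 5], and for negative spikes, in a restricted parameter range, in [6]. The closest reduction for constrained supports is that of Wang, Lou and Pananjady [17], who study path and tree sparsity. We know of no earlier reduction for correlated perfect matchings or for general patterns. For subgraphs planted in a random graph, Yu, Zadik and Zhang [18] and Elimelech and Huleihel [9] give low-degree evidence that the edge count and vertex degrees govern efficient detection. The same quantities make up our link density for graphs. Choi, Patil and Rinaldo [8] give low-degree evidence for several Gaussian mean problems on graphs.

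Several of our tools come from earlier work. Random rotations with a random radius are from [5], and adding noise to make a covariance isotropic is used in [6]. Central limit theorems for Wishart matrices drive reductions in [5, 7], and a tensor version is proved in [14]. Lemma B.4 is a one-sided inequality of Kim–Vu type [10]. Lemma B.5 starts from a greedy harmonious coloring, as in [13].

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. Limits are taken as $s\to\infty$, and we assume throughout that $\log s\le n\le s^{O(1)}$. Constants $c,C$ depend only on quantities that are held fixed.

## 2 Background

### 2.1 Combinatorial Inference Problems

Fix $r\ge1$. The variables are indexed by a family $\Omega$ of $r$-subsets of a set $V$ of *sites*, and $d=|\Omega|$. We allow two cases.

- The set $V$ is a single part of size $s$, and $\Omega$ consists of all its $r$-subsets.
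- The set $V$ has $r$ parts of size $s$, and $\Omega$ consists of all sets with one site in each part.

In both cases $d\asymp s^r$. A *relabelling* is a permutation of $V$ that preserves each part. It acts on $\Omega$, and hence on sets, graphs and arrays indexed by $\Omega$.

Let $\mathcal G$ be a family of graphs with vertex set $\Omega$, each with at least one edge. It is *invariant* if it is closed under relabellings. From $n$ independent samples of $N(0,\Sigma)$, we test $\Sigma=I$ against the alternative that, for some $G\in\mathcal G$ with adjacency matrix $A_G$,
$$\Sigma=I+\theta A_G\quad\text{(covariance model)}\qquad\text{or}\qquad\Sigma^{-1}=I+\theta A_G\quad\text{(precision model)}.$$
Here $\theta>0$, and these matrices are assumed positive definite.

A *block class* is a family $\mathcal C$ of sets $S\subseteq\Omega$ with $|S|\ge2$. It stands for the family of cliques on these sets. For example, take $r=2$, two parts, and the class of perfect matchings. The covariance model is then the problem of [3], and the precision model is the perfectly matched block of [12].

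The risk of a test $\psi$ is $R_n(\psi)=\mathbb P_I(\psi=1)+\max_{G\in\mathcal G}\mathbb P_G(\psi=0)$. A test is *powerful* if its risk tends to zero. A problem is *hard* if $\liminf R_n(\psi)\ge1$ for every polynomial-time test.

### 2.2 Computational Model

Algorithms are randomized and may use real arithmetic and Gaussian sampling, as is customary for these reductions. They may receive advice of polynomial length. Our reductions use advice only for the parameters, one member of the class and a coloring of the sites.

In the problem $\mathrm{BPC}(q,M,N,K)$ we observe a bipartite graph with left side $[q]\times\mathbb Z_M$ and right side $[N]$. Under the null hypothesis, edges appear independently with probability $1/2$. Under the alternative, we also draw a uniform $z\in\mathbb Z_M^q$ and a uniform $K$-subset $T\subseteq[N]$, and join every $(t,z_t)$ to all of $T$.

**Conjecture 1** ($k$-part bipartite planted clique [6, Conjecture 2.3])**.** If $q=o(M)$, $K=o(\sqrt N)$ and $\log N\asymp\log(qM)$, then the two error probabilities of any polynomial-time test for $\mathrm{BPC}(q,M,N,K)$ sum to at least $1-o(1)$.

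The condition $q=o(M)$ says that the left clique is smaller in order than the square root of its side. Low-degree and statistical query evidence for the conjecture is given in [6]. Our reductions change error probabilities by $o(1)$. So if one assumes only that the error cannot tend to zero, they still rule out powerful polynomial-time tests.

## 3 Main Results

### 3.1 Link Density

**Definition 2** (Link Density)**.** For a nonempty multiset $\mathcal H$ of nonempty subsets of $V$, let
$$\Lambda(\mathcal H)=\max_{t\ge1}\ \max_{J\subseteq V,\ |J|\le t}\ \frac{|\{h\in\mathcal H:\ |h|=t,\ J\subseteq h\}|}{s^{(t-|J|)/2}}.$$
This defines $\Lambda(S)$ for $S\subseteq\Omega$. For a graph $G$ on $\Omega$, let $\Lambda(G)$ be the link density of the multiset $\{e\cup f:\{e,f\}\in E(G)\}$. Set $\Lambda(\mathcal C)=\min_{S\in\mathcal C}\Lambda(S)$ and $\Lambda(\mathcal G)=\min_{G\in\mathcal G}\Lambda(G)$.

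We always have $\Lambda\ge1$. When $r=2$, a set $S$ is a graph on the sites. If its maximum degree is $\Delta$, then
$$\Lambda(S)=\max\{1,\ \Delta/\sqrt s,\ |S|/s\}.$$

### 3.2 Computational Lower Bounds

**Theorem 3** (Arbitrary Patterns)**.** Assume Conjecture 1. Let $\mathcal C$ be an invariant block class and fix $\varepsilon>0$. Detection in the covariance model is hard if
$$\theta\le\frac{s^{-\varepsilon}}{\Lambda(\mathcal C)^2\sqrt n}.$$

For bounded-degree patterns the factor $s^{-\varepsilon}$ can be removed in the following regimes.

**Theorem 4** (Bounded-Degree Patterns)**.** Assume Conjecture 1. Let $r=2$, and let $\mathcal C$ be an invariant block class with a member of maximum degree $O(1)$.

(i) In both models, detection is hard if $\theta\sqrt{n\vee d}\to0$.

(ii) In the covariance model, detection is hard if $\theta\sqrt n\to0$ and $n\asymp s^\gamma$ for a fixed rational $\gamma>0$.

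For comparison, the oracle bound for perfect matchings in [12, Corollary A.6] requires $\theta\le\kappa/(\sqrt n\log d)\wedge1/(8\sqrt d)$ for a small constant $\kappa$. Part (i) is conditional, but it covers all polynomial-time tests and has no logarithm.

**Theorem 5** (Arbitrary Graphs)**.** Assume Conjecture 1, and let $\mathcal G$ be an invariant family. In both models, detection is hard if
$$\theta\,\Lambda(\mathcal G)\,(\log s)^{2r}\sqrt{n\vee d}\to0.$$

*Proof.* The three theorems are proved in §B.1. □

### 3.3 Upper Bounds

The next theorem is unconditional. Parts (i), (ii) and (iv) are the counterparts of Theorems 3, 4 and 5.

**Theorem 6.** In (i)–(iii), let $\mathcal C$ be a block class in either model. In the precision model assume $\theta\max_{S\in\mathcal C}|S|\le1/2$.

(i) A powerful polynomial-time test exists if $\theta\ge C\Lambda(\mathcal C)^{-2}\sqrt{\log s/n}$.

(ii) A powerful polynomial-time test exists if $\min_{S\in\mathcal C}|S|\ge c\sqrt d$ and $\theta\sqrt n\to\infty$.

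(iii) Let $x=\log|\mathcal C|+\log s$. Exhaustive search is powerful if $\theta\min_{S\in\mathcal C}|S|\ge C(\sqrt{x/n}+x/n)$.

(iv) In the precision model, suppose $\|\theta A_G\|\le1/2$ for all $G\in\mathcal G$ and $n\ge Cd\log s$. A powerful polynomial-time test exists if $\theta\ge C\Lambda(\mathcal G)^{-1}\sqrt{\log s/n}$.

*Proof.* The tests are constructed in §B.2. □

## 4 Discussion

Under Conjecture 1, two kinds of statistic are optimal among efficient tests for every invariant block class in the covariance model, up to $s^\varepsilon$. One is the variance of the sum of two variables. The other is the variance of the sum of all variables that contain a given set of sites. Exhaustive search can exploit the finer structure of a pattern, but efficient tests gain no polynomial factor from it.

Three questions remain open. Our reduction uses polynomially unbalanced instances of Conjecture 1, and we do not know how to start from the ordinary planted clique conjecture. We do not know whether $s^\varepsilon$ can be replaced by a power of $\log s$ for every $n$. Finally, our bounds for the precision model need not match when $n\ll d$.

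# Appendix

## A Special Cases of the Lower Bound Results

### A.1 Perfect Matchings, Hamilton Cycles and Spanning Trees

**Corollary A.1.** Assume Conjecture 1. Let $\mathcal C$ be the perfect matchings of $K_{s,s}$, the Hamilton cycles of $K_s$, or the spanning trees of $K_s$.

(i) Let $n\ge d$, in either model, with $\theta s\le1/2$ in the precision model. Detection is hard if $\theta\sqrt n\to0$, and a powerful polynomial-time test exists if $\theta\sqrt n\to\infty$. Exhaustive search is powerful if $\theta\ge C\sqrt{\log s/(ns)}$.

(ii) In the covariance model, let $\theta=s^{-\alpha}$ with $0<\alpha\le1$ fixed. Exhaustive search is powerful with $O(\theta^{-1}\log s)$ samples. For every fixed $\varepsilon>0$, detection is hard when $n\le\theta^{-2+\varepsilon}$.

*Proof.* Every member has $s$ or $s-1$ edges, and $\log|\mathcal C|\le s\log s$. Some member has maximum degree at most two, so $\Lambda(\mathcal C)=1$ for $s\ge4$. Apply Theorems 3, 4 and 6. □

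### A.2 Cliques and Nearest Neighbor Graphs

**Corollary A.2.** Assume Conjecture 1. Let $r=1$ and $d^\alpha\le k\le\sqrt d/2$ for a fixed $\alpha>0$. Let $\mathcal G$ consist of all copies of a given nonempty graph on $k$ vertices. In both models, detection is hard if $\theta=o(n^{-1/2}\wedge k^{-1})$. Under the same condition, testing 3-cliques against $k$-cliques is hard.

This gives counterparts of [12, Corollaries A.1–A.3] for all polynomial-time tests.

*Proof.* The argument is in §B.3. □

### A.3 Why Linear Encodings Are Not Enough

For $z\in\mathbb Z_M^q$, let $\mathbf m_p(z)$ be the vector of all indicators $\mathbb 1(z_P=w)$, where $P\subseteq[q]$, $1\le|P|\le p$ and $w\in\mathbb Z_M^P$. A map $\Phi$ from $\mathbb Z_M^q$ to a Euclidean space has *degree $p$ and cost $\kappa$* if
$$\Phi(z)=L\,\mathbf m_p(z)\ \text{ for all }z,\qquad\|L\|^2\le\kappa.$$
Matrices are treated as vectors of their entries.

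When the indicator of the correlated set is encoded at cost $\kappa$, our reductions lose a factor $\kappa$ in $\theta$. The next result shows that degree one would reach only $\theta\ll1/\sqrt{ns}$ for matchings, which exhibits no gap.

**Proposition A.3.** Let $q\le M$. If $\Phi$ has degree one and cost $\kappa$, and every $\Phi(z)$ is an $s\times s$ permutation matrix, then $\kappa\ge\sqrt s-1$.

*Proof.* The argument is in §B.3. □

## B Proofs of the Main Results

### B.1 Proofs of Lower Bounds

We first state five lemmas, whose proofs are in §C. We then give two ways to generate samples and deduce the theorems.

Let $p$ be a constant. Let $q$ and $\ell$ be integers with $s^{\Omega(1)}\le q\le s$, $\ell\to\infty$ and $\ell=O(\log s)$. Our source problem is $\mathrm{BPC}(q,M,N,K)$ with
$$M=q\ell,\qquad N=(qM)^{4p},\qquad K=\sqrt N/\ell.\tag{B.1}$$
These parameters satisfy the conditions of Conjecture 1, and the size of the instance is polynomially related to $s$.

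**Lemma B.1.** Let $\Phi=L\mathbf m_p$ have cost $\kappa$ and polynomial dimension, and let $\sigma^2\ge2\ell^2\kappa$. Given $L$, a polynomial-time algorithm maps the source graph to a vector $Y$ with the following law, up to total variation $o(1)$ uniformly in $z$. Under the null, $Y\sim N(0,\sigma^2I)$. Under the alternative, given $z$, $Y\sim N(\Phi(z),\sigma^2I)$.

**Lemma B.2.** Suppose $\Phi,\Phi'$ have degrees $p,p'$ and costs $\kappa,\kappa'$. Then $(\Phi,\Phi')$ has degree $p\vee p'$ and cost $\kappa+\kappa'$, and $\Phi\otimes\Phi'$ has degree $p+p'$ and cost $3^{p+p'}\kappa\kappa'$.

A coloring of $V$ with $g$ colors is *admissible* if each color occurs at least $g$ times in each part. In particular $g^2\le s$. The *type* of a variable $e\in\Omega$ is the set of colors of its sites. The type of a pair of variables is the ordered pair of their types. For a real array $B$ on $\Omega^k$, with $k\in\{1,2\}$, define its *mass*
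$$\mu(B)=\max_{\beta}\ \sum_{\mathbf e\in\Omega^k\text{ of type }\beta}|B(\mathbf e)|.$$

**Lemma B.3.** Fix an integer $a\ge1$ and an admissible coloring with $g=q^a$ colors. There are relabellings $\pi_z$, $z\in\mathbb Z_M^q$, such that for every array $B$ on $\Omega^k$, the map $z\mapsto\pi_zB$ has degree $kra$ and cost $C\ell^{kra}\mu(B)^2$. Its matrix $L$ is computable in polynomial time.

**Lemma B.4.** Let $c\sqrt s\le g\le\sqrt s/2$, with $s$ large. For every nonempty $S\subseteq\Omega$, some admissible coloring has $\mu(\mathbf 1_S)\le C(\log s)^r\Lambda(S)$. For every nonempty graph $G$ on $\Omega$, some admissible coloring has $\mu(A_G)\le C(\log s)^{2r}\Lambda(G)$.

**Lemma B.5.** Let $r=2$ and let $g$ be as in Lemma B.4. If $S$ has maximum degree $O(1)$, some admissible coloring has $\mu(\mathbf 1_S)=O(1)$.

#### B.1.1 Generating the Samples

Say that a graph $G$ on $\Omega$ *can be planted* if a polynomial-time algorithm maps a source instance (B.1) to an $n\times d$ matrix with the following law, up to total variation $o(1)$ uniformly in $z$. Under the null, the law is $\mathbb P_I$. Under the alternative, given $z$, it is $\mathbb P_{\pi_zG}$.

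If some member of an invariant family can be planted, then Conjecture 1 implies that detection is hard. Indeed, composing the algorithm with a test $\psi$ gives a test for the source problem with total error at most $R_n(\psi)+o(1)$.

Each of the next two propositions assumes that a quantity $\delta$ tends to zero. In both we take $\ell=\lceil\log(s\wedge\delta^{-1})\rceil$. Then $\ell\to\infty$, and $\delta\ell^C\to0$ for every fixed $C$.

**Proposition B.6.** Let $a\ge1$ and $b\ge0$ be bounded integers with $q^{2b}\le n$. Take an admissible coloring with $q^a$ colors and a set $S\subseteq\Omega$ with $|S|\ge2$. If
$$\delta:=\theta\,\mu(\mathbf 1_S)^2\,n/q^b\to0,$$
then the clique on $S$ can be planted in the covariance model.

*Proof.* Write $\mu=\mu(\mathbf 1_S)\ge1$ and $v=\pi_z\mathbf 1_S$. Define $x\in\{0,1\}^{q\times q}$ by $x_{t,i}=\mathbb 1(z_t\equiv i\bmod q)$. As a function of $z$, it has degree one and cost $\ell$. Let $y\in\mathbb R^n$ be $x^{\otimes b}$ padded with zeros, where $x^{\otimes0}=1$. Then $\|y\|^2=q^b$ for every $z$.

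By Lemmas B.2 and B.3, the map $z\mapsto(yv^\top,v)$ has bounded degree and cost $C\ell^C\mu^2$. Lemma B.1 therefore supplies
$$Y=yv^\top+\sigma W,\qquad Y'=v+\sigma\xi,\qquad\sigma^2=C\ell^C\mu^2,$$
where $W$ and $\xi$ have independent standard Gaussian entries. Under the null, the same formulas hold with $v=0$. We construct two independent matrices and add them.

*The rank-one term.* Draw a Haar orthogonal $n\times n$ matrix $R$, a variable $\zeta\ge0$ with $\zeta^2\sim\chi^2_n$, and a standard Gaussian matrix $W'$. Put $\alpha=\zeta\sqrt{\theta/q^b}$. With probability $1-o(1)$ we have $\zeta^2\le2n$, and then $\alpha^2\sigma^2\le C\ell^C\delta\le1/2$. On this event, set
$$X^{(1)}=\alpha RY+\sqrt{1/2-\alpha^2\sigma^2}\;W'.$$
Given $(R,\zeta)$, this is $\sqrt\theta\,hv^\top$ plus independent $N(0,1/2)$ entries, where $h=\zeta Ry/\|y\|$. Without the restriction on $\zeta$, the vector $h$ is exactly $N(0,I_n)$. Hence, up to total variation $o(1)$, the rows of $X^{(1)}$ are independent with law $N(0,I/2+\theta vv^\top)$.

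*The diagonal correction.* Since $q^b\le\sqrt n$, we have $\theta\mu^2\sqrt n\le\delta$, and in particular $\theta<1/4$. Put $\eta=1/2-\sqrt{1/4-\theta}\le2\theta$. Draw independent vectors $Z_e\sim N(0,I_n)$ for $e\in\Omega$. Because $n\ge\log s$, with probability $1-o(1)$ all of them satisfy $\|Z_e\|^2\le Cn$. Then $\eta^2\sigma^2\|Z_e\|^2\le C\ell^C\delta^2\le1/4$. On this event, let column $e$ of $X^{(2)}$ be
$$(1/2-\eta Y'_e)Z_e+E_e,\qquad E_e\sim N\big(0,\ I_n/4-\eta^2\sigma^2Z_eZ_e^\top\big),$$
with the $E_e$ drawn independently. Given the $Z_e$, the vectors $E_e-\eta\sigma\xi_eZ_e$ are independent $N(0,I_n/4)$. So, up to total variation $o(1)$, the entries of $X^{(2)}$ are independent centered Gaussians. Their variance in column $e$ is
$$(1/2-\eta v_e)^2+1/4=1/2-\theta v_e.$$

Output $X^{(1)}+X^{(2)}$, or zero if either event fails. The row covariance is $I+\theta(vv^\top-\operatorname{diag}v)$. This is the required matrix under the alternative, and it is $I$ under the null. □

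**Proposition B.7.** Take an admissible coloring with $q$ colors and a nonempty graph $G$ on $\Omega$. If
$$\delta:=\theta\,\mu(A_G)\sqrt{n\vee d}\to0,$$
then $G$ can be planted in either model.

*Proof.* Variables have at most $q^r\le C\sqrt d$ types. Splitting the inner index of a matrix product by type gives
$$\mu(BB')\le q^r\mu(B)\mu(B').\tag{B.2}$$
Similarly, the row sums of $\theta A_G$ are at most $q^r\theta\mu(A_G)\le C\delta$, so $\|\theta A_G\|\to0$.

Let $\Sigma$ be the covariance matrix associated with $G$, and put $B=(\Sigma-I/2)^{1/2}-I/\sqrt2$. Then $B=F(\theta A_G)$, where, depending on the model,
$$F(t)=\sqrt{\tfrac12+t}-\sqrt{\tfrac12}\qquad\text{or}\qquad F(t)=\sqrt{\tfrac1{1+t}-\tfrac12}-\sqrt{\tfrac12}.$$
Both functions vanish at zero and are analytic for $|t|<1/2$, so their $j$th Taylor coefficients are at most $C4^j$ in absolute value. By (B.2),
$$\mu(B)\le\theta\mu(A_G)\sum_{j\ge1}C4^j(C\delta)^{j-1}\le C\theta\mu(A_G).$$

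Lemmas B.3 and B.1 now supply a $d\times d$ matrix
$$Y=\pi_zB+\sigma W,\qquad\sigma^2=C\ell^{2r+2}\theta^2\mu(A_G)^2,$$
where $W$ has independent standard Gaussian entries. Under the null, $Y=\sigma W$.

Draw a standard Gaussian $n\times d$ matrix $Z$. With probability $1-o(1)$ we have $\|Z\|^2\le9(n\vee d)$, and then $\sigma^2\|Z\|^2\le C\ell^{2r+2}\delta^2\le1/2$. On this event, output
$$X=Z(I/\sqrt2+Y)+E,$$
where the columns of $E$ are independent $N(0,I_n/2-\sigma^2ZZ^\top)$. Otherwise output zero.

Given $Z$, the matrix $\sigma ZW+E$ has independent $N(0,1/2)$ entries. Up to total variation $o(1)$, the rows of $X$ are therefore independent centered Gaussians with covariance
$$(I/\sqrt2+\pi_zB)^2+I/2=\pi_z\Sigma.$$
This is the covariance associated with $\pi_zG$. Under the null, the covariance is $I$. □

#### B.1.2 Proof of Theorem 3

Choose $S\in\mathcal C$ with $\Lambda(S)=\Lambda(\mathcal C)$. Fix an integer $a\ge1/\varepsilon$ and put $q=\lfloor(\sqrt s/2)^{1/a}\rfloor$. Then $q\le s^{\varepsilon/2}$, and Lemma B.4 applies with $g=q^a$.

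Let $b$ be the largest integer with $q^{2b}\le n$. It is bounded because $n\le s^{O(1)}$, and $q^b\ge\sqrt n/q$. Therefore
$$\theta\mu(\mathbf 1_S)^2n/q^b\le C(\log s)^{2r}\,\theta\Lambda(S)^2\sqrt n\;q\le C(\log s)^{2r}s^{-\varepsilon/2}\to0.$$
Proposition B.6 gives the result. □

#### B.1.3 Proof of Theorem 4

Let $S\in\mathcal C$ have bounded degree, and let $G$ be the clique on $S$.

For (i), apply Lemma B.5 with $g=q=\lfloor\sqrt s/2\rfloor$. Then $\mu(A_G)\le\mu(\mathbf 1_S)^2=O(1)$, and Proposition B.7 applies.

For (ii), write $\gamma=b/a$ with positive integers $a,b$. Put $q=\lfloor c\,s^{1/(2a)}\rfloor$, with $c$ small enough that $q^a\le\sqrt s/2$ and $q^{2b}\le n$. Then $q^a\asymp\sqrt s$ and $q^b\asymp\sqrt n$. Lemma B.5 gives $\theta\mu(\mathbf 1_S)^2n/q^b=O(\theta\sqrt n)\to0$, and Proposition B.6 applies. □

#### B.1.4 Proof of Theorem 5

Choose $G\in\mathcal G$ of minimum link density. Apply Lemma B.4 with $g=q=\lfloor\sqrt s/2\rfloor$, and then Proposition B.7. □

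### B.2 Proofs of Upper Bounds

*Proof of Theorem 6(i)–(iii).* For nonempty $U\subseteq\Omega$, let
$$T_U=\frac1{n|U|}\sum_{i=1}^n\Big(\sum_{e\in U}X_{ie}\Big)^2.$$
Its law is that of $\sigma_U^2\chi_n^2/n$, and $\sigma_U^2=1$ under the null. Under the alternative $S$, put $j=|S\cap U|$. In the two models, respectively,
$$\sigma_U^2-1=\frac{\theta j(j-1)}{|U|},\qquad\sigma_U^2-1=-\frac{\theta j}{(1-\theta)|U|}\Big(\frac{j}{1+(|S|-1)\theta}-1\Big).$$
Using $\theta|S|\le1/2$ in the second case, both give
$$|\sigma_U^2-1|\ge\frac{\theta j^2}{6|U|}\qquad\text{whenever }j\ge2.\tag{B.3}$$

Take a family $\mathcal U$ and a number $x$ with $x-\log|\mathcal U|\to\infty$. Put $\tau=2\sqrt{x/n}+2x/n$, and reject if $|T_U-1|>\tau$ for some $U\in\mathcal U$. The inequality $\mathbb P(|\chi_n^2/n-1|\ge\tau)\le2e^{-x}$ from [11] shows that the type I error vanishes.

The type II error also vanishes if, for every $S$, some $U$ has $|\sigma_U^2-1|\ge4\tau$. For $\tau\le1/2$, this follows from the same inequality, since $(1+4\tau)(1-\tau)\ge1+\tau$ and $(1-4\tau)(1+\tau)<1-\tau$. For $\tau>1/2$, we must have $\sigma_U^2\ge1+4\tau\ge2(1+\tau)$, and $\chi_n^2/n>1/2$ with probability $1-o(1)$.

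For (i), let $\mathcal U$ contain all pairs of variables and all nonempty sets $U_J=\{e\in\Omega:J\subseteq e\}$. This family has polynomial size, so we may take $\tau\le C\sqrt{\log s/n}$. If $\Lambda(S)>1$, the maximizing $J$ in Definition 2 has $j\ge2$. Since $|U_J|\le s^{r-|J|}$, it also has $j^2/|U_J|\ge\Lambda(S)^2$. If $\Lambda(S)=1$, use a pair contained in $S$. In either case (B.3) gives the claim.

For (ii), take $\mathcal U=\{\Omega\}$ and $x=\theta\sqrt n$. Then $\tau=o(\theta)$, while the right side of (B.3) is at least $c^2\theta/6$. For (iii), take $\mathcal U=\mathcal C$ and $U=S$. □

*Proof of Theorem 6(iv).* For each $t\le2r$ and $J\subseteq V$, consider the graph on $\Omega$ whose edges are the pairs $\{e,f\}$ with $e\ne f$, $|e\cup f|=t$ and $J\subseteq e\cup f$. It has at most $Cs^{t-|J|}$ edges. If it is nonempty, let $Q_{t,J}$ be its adjacency matrix scaled to unit Frobenius norm. There are $s^{O(1)}$ such matrices.

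Write $\Theta=\Sigma^{-1}$. Under the null, every $\operatorname{Tr}(Q_{t,J}\Theta)$ is zero. Under the alternative $G$, one of them is at least $c\theta\Lambda(G)$.

From a batch $X$ of $m\ge2d+6$ samples, form $\widehat\Theta=(m-d-1)(X^\top X)^{-1}$. The inverse Wishart moment formulas [16] state that $\mathbb E\widehat\Theta=\Theta$ and, for symmetric $Q$,
$$\operatorname{Var}\operatorname{Tr}(Q\widehat\Theta)=\frac{2[\operatorname{Tr}(Q\Theta)]^2+2(m-d-1)\operatorname{Tr}(Q\Theta Q\Theta)}{(m-d)(m-d-3)}.$$
We have $[\operatorname{Tr}(Q\Theta)]^2\le d\operatorname{Tr}(Q\Theta Q\Theta)$ and $\|\Theta\|\le3/2$. For $Q=Q_{t,J}$, the variance is thus at most $18/m$. Each estimate is within $9/\sqrt m$ of its mean with probability at least $3/4$.

Split the data into $\lceil C\log s\rceil$ batches and take medians. With probability $1-o(1)$, all the traces are then estimated within $C\sqrt{\log s/n}$. Reject if some median exceeds this level. □

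### B.3 Proofs of the Results in §A

*Proof of Corollary A.2.* Work on $4k^2\le d$ of the variables, and place the graph $G$ among them. Use $q=k$ colors, each $4k$ times, and give the $k$ vertices of $G$ distinct colors. Then $\mu(A_G)=1$, so Proposition B.7 applies in dimension $4k^2$. Append independent standard Gaussian variables to reach dimension $d$.

For the last assertion, the Kullback–Leibler divergence between $n$ samples from a fixed 3-clique model and $\mathbb P_I$ is $O(n\theta^2)=o(1)$. So that model can replace the null. □

*Proof of Proposition A.3.* Write $\Phi(z)=\sum_tL_{t,z_t}$, where the $L_{t,i}$ are the columns of $L$. Let $z$ be uniform and $\bar\Phi=\mathbb E\Phi(z)$. Then $\|\bar\Phi\|_F^2\le\kappa\|\mathbb E\mathbf m_1\|^2=\kappa q/M\le\kappa$.

A sum of nonconstant functions of two different coordinates takes at least three values. Hence each entry of $\Phi$ depends on at most one coordinate of $z$. Two nonconstant entries in the same row or column must depend on the same coordinate, since otherwise both could equal one.

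Each coordinate on which $\Phi$ depends therefore controls its own set of rows and columns. On the resulting submatrix, $\bar\Phi$ has all row and column sums equal to one. The submatrix is thus square, and its squared Frobenius norm is at least one. It follows that $\Phi$ depends on at most $\kappa$ coordinates.

Each such coordinate contributes at most $\max_i\|L_{t,i}\|^2\le\kappa$ to the total variance. Hence $s=\mathbb E\|\Phi(z)\|_F^2\le\kappa+\kappa^2$. □

## C Proofs of Auxiliary Results

*Proof of Lemma B.1.* Encode edges by $+1$ and non-edges by $-1$, giving a matrix $\mathsf A$. Let $D\le(qM)^p$ be the dimension of $\mathbf m_p$. For each right vertex $j$, define $\phi_j\in\{\pm1\}^D$ by
$$\phi_j(P,w)=\prod_{t\in P}\mathsf A_{(t,w_t),\,j}.$$
Condition on $z$ and $T$, taking $T=\emptyset$ under the null. The $\phi_j$ are independent. For $j\notin T$, the coordinates of $\phi_j$ are distinct nonconstant characters of a uniform sign vector, so $\phi_j$ has mean zero and covariance $I$. For $j\in T$, its mean is $\mathbf m_p(z)$.

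Draw $\xi\sim N(0,I_D)$ and set $U=N^{-1/2}\sum_j\phi_j+\xi$. For a measurable set $\mathcal E$, let $f(u)=\mathbb P(u+\xi\in\mathcal E)$. Differentiating the Gaussian density and applying Cauchy–Schwarz shows that the $k$th derivative of $f$ along a vector $y$ is at most $\sqrt{k!}\,\|y\|^k$ in absolute value. So the Taylor polynomial of degree $k-1$ approximates $f(u+y)$ within $\|y\|^k$.

Following Lindeberg, replace the $\phi_j$ one at a time by independent vectors $\psi_j\sim N(\mathbb E\phi_j,I)$. For $j\notin T$, the first two moments agree, so $\mathbb P(U\in\mathcal E)$ changes by at most
$$N^{-3/2}\big(\mathbb E\|\phi_j\|^3+\mathbb E\|\psi_j\|^3\big)\le4(D/N)^{3/2}.$$
For $j\in T$, the means agree, so it changes by at most
$$N^{-1}\big(\mathbb E\|\phi_j\|^2+\mathbb E\|\psi_j\|^2\big)\le3D/N.$$
Since $K\le\sqrt N$, the total change is at most $7D^{3/2}/\sqrt N\le7(qM)^{-p/2}$.

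Thus $U$ is within $o(1)$ in total variation of $N(\mathbf m_p(z)/\ell,\,2I)$ under the alternative, and of $N(0,2I)$ under the null. These laws do not depend on $T$. Output $\ell LU$ plus an independent $N(0,\sigma^2I-2\ell^2LL^\top)$ vector. □

*Proof of Lemma B.2.* Stacking the two matrices proves the first claim. For the second, each entry of $\mathbf m_p\otimes\mathbf m_{p'}$ is either identically zero or an entry of $\mathbf m_{p+p'}$. The entry $(P,w)$ arises at most $3^{|P|}$ times, since this bounds the number of ways to write $P=P_1\cup P_2$. Hence $\mathbf m_p\otimes\mathbf m_{p'}=R\,\mathbf m_{p+p'}$, where $R$ has at most one 1 in each row and $\|R\|^2\le3^{p+p'}$. Use the matrix $(L\otimes L')R$. □

*Proof of Lemma B.3.* Identify the colors with strings $u\in[q]^a$. In each part, arrange the sites of color $u$ in a cycle, whose length is at least $g$. Let $\pi_z$ rotate this cycle by
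$$\sum_{i=1}^a(z_{u_i}\bmod q)\,q^{i-1}\in\{0,\dots,g-1\}$$
steps. This is a relabelling, and it preserves colors and types.

For $\mathbf e\in\Omega^k$, let $P(\mathbf e)\subseteq[q]$ be the set of digits that occur in the colors of its sites. Then $1\le|P(\mathbf e)|\le kra$. The image $\pi_z\mathbf e$ depends only on $w=z_{P(\mathbf e)}$, and we denote it by $\pi_w\mathbf e$. Therefore $\pi_zB=L\,\mathbf m_{kra}(z)$, where
$$L_{\mathbf f,(P,w)}=\sum_{\mathbf e:\ P(\mathbf e)=P}B(\mathbf e)\,\mathbb 1(\pi_w\mathbf e=\mathbf f).$$

Consider a column $(P,w)$. At most $(kra)^a$ colors have all their digits in $P$, so only a bounded number of types contribute. The absolute column sum is at most $C\mu(B)$.

Now consider a row $\mathbf f$. Only tuples $\mathbf e$ of the same type as $\mathbf f$ contribute. Fix one, and choose one of its sites of each color that occurs in it. Each chosen site must go to one of the at most $kr$ sites of $\mathbf f$. Its image determines the rotation of its color, because the cycle has length at least $g$. These rotations determine $w$ modulo $q$. So at most $(kr)^{kr}\ell^{kra}$ values of $w$ satisfy $\pi_w\mathbf e=\mathbf f$, and the absolute row sum is at most $C\ell^{kra}\mu(B)$.

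Finally, $\|L\|^2$ is at most the product of the largest absolute row sum and the largest absolute column sum. □

*Proof of Lemma B.4.* Let $\mathcal H$ be a multiset of nonempty sets of at most $R$ sites. We find an admissible coloring such that, for every set $\beta$ of at most $R$ colors, at most $C(\log s)^R\Lambda(\mathcal H)$ members of $\mathcal H$ have all their colors in $\beta$. The two claims follow with $R=r$ and $R=2r$.

Color the sites independently and uniformly. Each color count in each part has mean $s/g\ge4g$, so Chernoff's bound gives admissibility with probability $1-o(1)$.

Fix $\beta$, and let $H_\beta$ count the members colored within $\beta$. A site has its color in $\beta$ with probability $\rho\le R/g\le C/\sqrt s$. Let $m\ge1$, and let $W$ be any set of at most $Rm$ sites. Grouping the members $h$ by their size $t$ and by $J=h\cap W$ gives
$$\sum_{h\in\mathcal H}\rho^{|h\setminus W|}\le\sum_{t\le R}\ \sum_{J\subseteq W,\ |J|\le t}\Lambda(\mathcal H)(\rho\sqrt s)^{t-|J|}\le Cm^R\Lambda(\mathcal H).$$
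Expand $\mathbb EH_\beta^m$ as a sum over $m$-tuples of members. Apply this bound to one member at a time, with $W$ the union of the earlier ones. This yields $\mathbb EH_\beta^m\le(Cm^R\Lambda(\mathcal H))^m$.

For $m=\lceil R\log s\rceil$, Markov's inequality gives $H_\beta\le eCm^R\Lambda(\mathcal H)$ except with probability $s^{-R}$. A union bound over the at most $g^R\le s^{R/2}$ nonempty sets $\beta$ finishes the argument. □

*Proof of Lemma B.5.* Let $\Delta$ bound the degrees of $S$, and put $h=\lceil\sqrt s\rceil$. We first assign auxiliary labels to the sites one at a time, maintaining three properties:

- each label is used at most $h$ times;
- distinct sites within distance two in $S$ have different labels;
- no pair of labels occurs on two edges of $S$.

Consider the next site. At most $2\sqrt s$ labels are already full, and at most $\Delta^2$ labels occur within distance two of it. At most $\Delta^2h$ labels already share an edge with the label of one of its neighbors. Any other label preserves all three properties, since its labelled neighbors have distinct labels. Hence $O(\sqrt s)$ labels suffice.

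In each part, sort the label classes by decreasing size and deal them cyclically among the $g$ colors. The color counts then differ by at most $h$, so each is at least $s/g-h\ge g$. Each color receives $O(\sqrt s/g)=O(1)$ labels. By the third property, any set of at most two colors spans $O(1)$ edges of $S$. □

## References

[1] ADDARIO-BERRY, L., BROUTIN, N., DEVROYE, L. and LUGOSI, G. (2010). On combinatorial testing problems. *Annals of Statistics* **38**.

[2] ARIAS-CASTRO, E., BUBECK, S. and LUGOSI, G. (2012). Detection of correlations. *Annals of Statistics* **40**.

[3] ARIAS-CASTRO, E., BUBECK, S. and LUGOSI, G. (2015). Detecting positive correlations in a multivariate sample. *Bernoulli* **21** 209–241.

[4] BERTHET, Q. and RIGOLLET, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *Conference on Learning Theory*.

[5] BRENNAN, M. and BRESLER, G. (2019). Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness. *arXiv:1902.07380*.

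[6] BRENNAN, M. and BRESLER, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *arXiv:2005.08099*.

[7] BRESLER, G. and HARBUZOVA, A. (2025). Computational equivalence of spiked covariance and spiked Wigner models via Gram-Schmidt perturbation. *arXiv:2503.02802*.

[8] CHOI, I., PATIL, P. and RINALDO, A. (2026). On statistical-computational gaps in graph combinatorial testing problems. *arXiv:2610.41995*.

[9] ELIMELECH, D. and HULEIHEL, W. (2025). Detecting arbitrary planted subgraphs in random graphs. *arXiv:2503.19069*.

[10] KIM, J. H. and VU, V. H. (2000). Concentration of multivariate polynomials and its applications. *Combinatorica* **20**.

[11] LAURENT, B. and MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* **28**.

[12] LU, H., CAO, Y. et al. (2018). The edge density barrier: Computational-statistical tradeoffs in combinatorial inference. *International Conference on Machine Learning*.

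[13] McDIARMID, C. and LUO, X. (1991). Upper bounds for harmonious colorings. *Journal of Graph Theory* **15**.

[14] MIKULINCER, D. (2022). A CLT in Stein's distance for generalized Wishart moments and higher-order tensors. *International Mathematics Research Notices*.

[15] NEYKOV, M., LU, J. and LIU, H. (2016). Combinatorial inference for graphical models. *arXiv:1608.03045*.

[16] VON ROSEN, D. (1988). Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics* **15**.

[17] WANG, G., LOU, M. and PANANJADY, A. (2023). Do algorithms and barriers for sparse principal component analysis extend to other structured settings? *arXiv:2307.13535*.

[18] YU, X., ZADIK, I. and ZHANG, P. (2024). Counting stars is constant-degree optimal for detecting any planted subgraph. *Conference on Learning Theory*.
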